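\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Orc}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathrm{Reg}_T}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{The Price of Delay in Adversarial Contextual Bandits\\ Is Set by the Growth Rate of the Oracle's Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

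\begin{document}
\maketitle

\begin{abstract}
We study realizable contextual bandits with $K$ actions, adversarial contexts and adversarial delays, where the loss class is accessed through an online least-squares oracle with worst-case regret $R(n)$ on $n$ examples. For a $\beta$-stable oracle and first-in-first-out (FIFO) arrivals, Levy, Erez, Cohen and Mansour proved a regret bound of $O(\sqrt{KTR(T)}+\sqrt{dD\beta})$, where $d$ is the largest delay and $D$ is the total delay. We give an oracle-efficient algorithm that needs neither stability nor FIFO order and has regret
\[
O\Big(\sqrt{KTR(T)}+\int_0^1\min\big\{T,\ d\,m_R(\eps),\ \sqrt{D\,m_R(\eps)}\big\}\,\mathrm{d}\eps\Big),
\]
where $m_R$ is computed explicitly from the function $R$. Suppose that $R(n)=O(n^\alpha)$ and that the oracle accepts labels in $[-1,2]$. Then the delay term is $O(d)$ for $\alpha<1/3$ and $O(\sqrt D)$ for $\alpha<1/2$, although $R(T)$ is polynomial in $T$. For kernel classes it is $O(\sqrt{dT})$. For such oracles and a constant delay, we show that the integral is optimal up to an absolute constant for every function $R$. For oracles restricted to labels in $[0,1]$ we also determine the optimal exponents, which are different.
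\end{abstract}

\section{Introduction}

In the contextual multi-armed bandit (CMAB) problem, a learner repeatedly sees a context, picks one of $K$ actions, and is told the loss of that action only. Its regret is measured against the best mapping from contexts to actions. A common approach is to model the expected loss by a function class $\F$ and to reach $\F$ only through an online least-squares oracle. If the oracle has regret $R(n)$ on $n$ examples, SquareCB \cite{FR20} has regret $O(\sqrt{KTR(T)})$ over $T$ rounds, even when an adversary chooses the contexts.

In practice the loss is often reported late. A purchase or the outcome of a treatment may become known only after many further decisions have been made. Levy, Erez, Cohen and Mansour \cite{LECM25} introduced delays into the oracle model. Their main result (Theorem 4.6 there) is the bound
\begin{equation}\label{eq:old}
O\big(\sqrt{KTR(T)}+\sqrt{dD\beta}\big),
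\end{equation}
where $d$ is the largest delay, $D$ is the sum of the delays, and $\beta$ bounds the sum of the squared sup-norm changes of the oracle's predictor. It requires the losses to arrive in FIFO order. To our knowledge it is the best published bound in this model. They ask whether the factor $\sqrt d$ can be removed and whether stability can be replaced by a different assumption.

One might expect the right delay term to be $\min\{dR(T),\sqrt{DR(T)}\}$, and indeed no smaller term is possible if only the number $R(T)$ is known. This is discouraging for kernel and nonparametric classes, where $R(T)$ is polynomial in $T$. For such classes, however, $R(T)$ is large because the oracle has many \emph{small} details to learn, and learning a small detail late costs little. The number of large details is limited by the oracle's regret on short sequences. So we ask: \emph{what is the price of delay as a function of the whole regret profile $n\mapsto R(n)$?}

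\medskip\noindent\textbf{Summary of our main contributions.}

(1) We turn the oracle into a learner that can be corrected at scale $\eps$ only about $m_R(\eps)$ times, where $m_R$ is defined in \eqref{eq:m} and does not involve $T$. The conversion is black-box and tolerates inaccurate corrections (Theorem~\ref{thm:single}).

(2) Our main result, Theorem~\ref{thm:main}, combines these learners over all scales. It keeps the leading term $\sqrt{KTR(T)}$ and replaces the delay term of \eqref{eq:old} by an integral of $m_R$ that does not depend on $K$. The delays may be adaptive, and the losses may arrive in any order. Table~\ref{tab:rates} lists the resulting rates. For the unit ball of a Hilbert space and constant $K$, the delay that can be tolerated without changing the order of the regret grows from $T^{1/4}$ under \eqref{eq:old} to $T^{1/2}$.

(3) We prove matching lower bounds (Theorem~\ref{thm:lower}). For a constant delay and labels in $[-1,2]$, the integral is optimal up to an absolute constant for every profile. For any multiset of delays in its worst order, our delay term is optimal up to a factor $\log T$.

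\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Oracle regret $R(n)=n^\alpha$ & Delays at most $d$ & Total delay at most $D$\\
\midrule
$0<\alpha<1/3$ & $d$ & $\sqrt D$\\
$\alpha=1/3$ & $d\log(eT/d)$ & $\sqrt D$\\
$1/3<\alpha<1/2$ & $T(d/T)^{(1-\alpha)/(2\alpha)}$ & $\sqrt D$\\
$\alpha=1/2$ & $\sqrt{dT}$ & $\sqrt D\log(eT^2/D)$\\
$1/2<\alpha<1$ & $d^{1-\alpha}T^\alpha$ & $D^{1-\alpha}T^{2\alpha-1}$\\
\midrule
Unavoidable given only $R(T)$ & $\min\{T,dT^\alpha\}$ & $\min\{T,\sqrt{DT^\alpha}\}$\\
\bottomrule
\end{tabular}
\caption{The additive price of delay for an oracle that accepts labels in $[-1,2]$. All entries in the first five rows are optimal up to constants, except possibly for the logarithm at $\alpha=1/2$.}
\label{tab:rates}
\end{table}

Our assumptions are not a subset of those in \cite{LECM25}. We drop stability and FIFO order. In exchange we use the worst-case oracle guarantee of \cite{FR20}, at every sequence length, where they use a guarantee in expectation. We also query the oracle on histories that we construct. Their Hedge-based oracle meets these requirements, as do the other standard oracles in Section~\ref{sec:examples}.

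\subsection{Additional related work}

\noindent\textbf{Contextual MAB.}
We select actions by inverse gap weighting, which is due to Abe and Long \cite{AL99} and was combined with general oracles by Foster and Rakhlin \cite{FR20}. For a finite policy class $\Pi$, a delayed version of EXP4 has regret $O(\sqrt{(KT+D)\log|\Pi|})$ \cite{LECM25}, but it enumerates the class.

\medskip\noindent\textbf{Online learning with delayed feedback.}
Running $d+1$ copies of the oracle \cite{WO02,JGS13} multiplies its regret by at most $d+1$, which couples the delay with $K$. Additive delay terms are known for adversarial bandits \cite{CGMM16,TCS19,ZS20}, and our separation of short and long delays follows Thune et al.\ \cite{TCS19}. They are also known for stochastic linear, generalized linear and kernel bandits \cite{SZM26,HPF23,VABP23}, by methods that use the structure of those models. The idea that rarely updated learners suffer little from delay appears in \cite{Mes05,YZWLWD23}. A recent black-box reduction for delayed online convex optimization is given in \cite{RAR26}.

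\medskip\noindent\textbf{Noiseless online regression.}
The closest work in technique is that of Daskalakis and Golowich \cite{DG22}. They aggregate versions of Littlestone's algorithm \cite{Lit88} across scales, and bound the cumulative error on noiseless, immediate labels by an integral of the sequential fat-shattering dimension; see also \cite{AHKKV23,DMM26}. We take the multiscale design from them, and we merge scales by intersecting intervals in the manner of Lepski \cite{Lep91}. Their learners compute dimensions of subclasses of $\F$. Ours use only the oracle, and learn from noisy, delayed bandit feedback. One of our oracle tests derandomizes the random-sign argument behind lower bounds for online regression \cite{RS14}.

\section{Problem Setup}

\noindent\textbf{Contextual MAB.}
Let $\X$ be a set of contexts, $\A=\{1,\dots,K\}$ with $K\ge2$, $\Z=\X\times\A$, and $\F\subseteq[0,1]^{\Z}$. In round $t=1,\dots,T$ the learner sees $x_t$ and plays $a_t$. Write $z_t=(x_t,a_t)$. The loss $L_t\in[0,1]$ is drawn independently from a distribution that depends on $z_t$.

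\begin{assumption}[Realizability]\label{ass:real}
There is $f_\star\in\F$ such that the loss distribution at each $z\in\Z$ has mean $f_\star(z)$.
\end{assumption}

\noindent\textbf{Delayed feedback.}
The pair $(t,L_t)$ is revealed at the end of round $t+d_t$, where $d_t\in\{0,\dots,T\}$. The adversary chooses $x_t$ and $d_t$ at the start of round $t$, knowing all earlier actions and all losses revealed so far. The learner is not told $d_t$. A \emph{delay envelope} is a concave nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ such that
\begin{equation}\label{eq:env}
\psi(m)\ \ge\ \psi_\star(m):=\min_{\lambda\in\{0,\dots,T\}}\big\{\lambda m+\E\,|\{t:d_t>\lambda\}|\big\}\qquad\text{for all }m\ge0.
\end{equation}
The function $\psi_\star$ is itself an envelope. If $d_t\le d$ for all $t$ and $\E\sum_td_t\le D$, then
\[
\psi_d(m)=\min\{T,dm\},\qquad \psi_D(m)=\min\{T,2\sqrt{Dm}\}
\]
are envelopes, and so is their minimum. To see this, take $\lambda=0$, $\lambda=d$ and $\lambda=\min\{T,\lfloor\sqrt{D/m}\rfloor\}$.

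\medskip\noindent\textbf{Learning objective.}
We bound the expectation of $\Reg=\sum_{t=1}^T\big(f_\star(z_t)-\min_af_\star(x_t,a)\big)$.

\medskip\noindent\textbf{Regression oracle.}
Let $\Y$ be $[0,1]$ or $[-1,2]$. An oracle is a deterministic map that takes a finite history $H$ of examples in $\Z\times\Y$ and a point $z$, and returns a prediction $\Orc(H,z)\in\Y$. We call it \emph{narrow} if $\Y=[0,1]$ and \emph{wide} if $\Y=[-1,2]$. The bandit losses lie in $[0,1]$ in both cases. A \emph{profile} is a nondecreasing function $R:[1,\infty)\to[1,\infty)$ such that $R(n)/n$ is nonincreasing and tends to zero.

\begin{assumption}[Oracle regret]\label{ass:oracle}
For a known profile $R$, every $n\ge1$, every sequence $(z_i,y_i)_{i\le n}$ in $\Z\times\Y$ and every $f\in\F$, the predictions $\hat y_i=\Orc((z_l,y_l)_{l<i},z_i)$ satisfy
\[
\sum_{i=1}^n\big[(\hat y_i-y_i)^2-(f(z_i)-y_i)^2\big]\le R(n).
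\]
\end{assumption}

For $\eps\in(0,1]$, with $\N=\{1,2,\dots\}$, define
\begin{equation}\label{eq:m}
m_R(\eps)=
\begin{cases}
\min\{m\in\N:\ R(k^2m)\le m\min\{1,\eps k\}\text{ for some }k\in\N\}&\text{(wide)},\\
\min\{m\in\N:\ R(m/\eps)\le\eps m\}&\text{(narrow)}.
\end{cases}
\end{equation}
This is finite and nonincreasing in $\eps$. Roughly, it is the number of independent unknown bits, each changing a loss by $\eps$, that a class with profile $R$ can contain. The price of delay will be
\[
\Gamma_R(\psi)=\int_0^1\psi(m_R(\eps))\,\mathrm{d}\eps .
\]

\section{Warmup: Learning at a Single Scale}\label{sec:single}

We first set aside actions and delays. Fix a tolerance $\tau\in\{1/2,1/4,\dots\}$. A learner holds a function $g:\Z\to[0,1]$. It changes $g$ only when it receives a \emph{correction}, that is, a pair $(z,y)\in\Z\times[0,1]$ with $|g(z)-y|>\tau$. We want a learner that cannot be corrected often.

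\subsection{Algorithm: Elimination by Oracle Tests}

Passing a correction directly to the oracle may add only $\tau^2$ to its regret, which permits too many corrections. We instead prepare, for each value $v$ that $f(z)$ might take, a block of artificial examples on which the oracle does badly compared with $v$. For a history $H$, a block $B=((z,y_1),\dots,(z,y_n))$ and $u\in[0,1]$, let
\[
\rho_{H,B}(u)=\sum_{i=1}^n\big[(\hat y_i-y_i)^2-(u-y_i)^2\big],
\]
where $\hat y_1,\dots,\hat y_n$ are the oracle's predictions when $B$ is appended to $H$. Such a block can be found for at least one of any two well-separated values.

\begin{lemma}[Oracle test]\label{lem:test}
There are numbers $G>0$ and $n_0\ge1$, depending only on $\tau$, $R$ and $\Y$, with
\begin{equation}\label{eq:budget}
R(n_0U)\le GU/4\qquad\text{for all }U\ge2^{13}m_R(\tau/32),
\end{equation}
and a deterministic procedure \textsc{Test} with the following property. Given $H$, $z$, and $v^-,v^+\in[0,1]$ with $v^+-v^->\tau$, it returns an endpoint $v\in\{v^-,v^+\}$ and a block $B$ of at most $n_0$ examples at $z$ such that
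\begin{equation}\label{eq:gain}
\rho_{H,B}(u)\ge G\big(1-576(u-v)^2/\tau^2\big)\qquad\text{for all }u\in[0,1].
\end{equation}
\end{lemma}

Algorithm~\ref{alg:single} repeats the test until only a short interval of values has no block, and predicts the midpoint of that interval.

\begin{algorithm}[ht]
\caption{Learner with tolerance $\tau$}\label{alg:single}
\begin{algorithmic}[1]
\State \textbf{state:} a history $H$, initially empty.
\Procedure{Evaluate}{$z$}\Comment{leaves $H$ unchanged}
\State $(v^-,v^+)\gets(0,1)$.
\While{$v^+-v^->\tau$}
\State $(v,B_v)\gets\textsc{Test}(H,z,v^-,v^+)$, and move the endpoint equal to $v$ inward by $\tau/32$.
\EndWhile
\State \Return $g(z)=(v^-+v^+)/2$.
\EndProcedure
\Procedure{Correct}{$z,y$}\Comment{requires $|g(z)-y|>\tau$}
\State Run \textsc{Evaluate}$(z)$, let $v$ be a multiple of $\tau/32$ nearest to $y$, and append $B_v$ to $H$.
\EndProcedure
\end{algorithmic}
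\end{algorithm}

\begin{theorem}\label{thm:single}
Under Assumption~\ref{ass:oracle}, every sequence $(z_i,y_i)_{i\le U}$ of corrections to Algorithm~\ref{alg:single} satisfies, for every $f\in\F$,
\[
U\le2^{13}\Big(m_R(\tau/32)+\tau^{-2}\sum_{i=1}^U(y_i-f(z_i))^2\Big).
\]
Each of the two procedures makes $O(\tau^{-2})$ oracle calls.
\end{theorem}

Lemma~\ref{lem:test} and Theorem~\ref{thm:single} are proved in Appendix~\ref{app:single}.

\section{Online Function Approximation}\label{sec:main}

We return to the bandit problem. Let $J$ be the largest integer with $2^{-J}\ge64\sqrt{R(T)/T}$. If $J<1$, then $T<128\sqrt{TR(T)}$ and every algorithm satisfies our upper bounds, so we assume $J\ge1$. Given positive weights $w_1,\dots,w_J$ with sum at most $1$, set
\begin{equation}\label{eq:params}
\gamma=\sqrt{\frac{KT}{R(T)}},\qquad \tau_j=2^{-j},\qquad m_j=m_R(\tau_j/32),\qquad q_j=\min\Big\{1,\frac{\tau_j^2m_j}{w_jR(T)}\Big\}.
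\end{equation}

\subsection{Algorithm: Multiscale Function Approximation with Rare Corrections}

Algorithm~\ref{alg:main} runs one copy of Algorithm~\ref{alg:single} for each tolerance $\tau_j$. We call this copy \emph{level} $j$ and write $g_j$ for its current function. The levels define nested intervals
\[
I_j(z)=[0,1]\cap\bigcap_{i\le j}\,[g_i(z)-\tau_i,\ g_i(z)+\tau_i],
\]
and the loss estimate is the midpoint of the last nonempty one. A change at a fine level therefore moves the estimate only a little.

The observed losses are too noisy to serve as corrections. A separate copy of the oracle reads all of them, and its predictions serve as corrections instead. This copy makes errors of its own, so a disagreement with level $j$ triggers a correction only with probability $q_j$.

\begin{algorithm}[ht]
\caption{Multiscale function approximation with rare corrections}\label{alg:main}
\begin{algorithmic}[1]
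\State \textbf{inputs:} the oracle $\Orc$ and the parameters \eqref{eq:params}.
\State Initialize levels $1,\dots,J$ and an empty history $H_0$.
\For{$t=1,\dots,T$}
\State Observe $x_t$. For each $a$, let $h_t(a)$ be the midpoint of the last nonempty $I_j(x_t,a)$.
\State Let $\hat a$ minimize $h_t$. Set $p_t(a)=1/\big(K+\gamma(h_t(a)-h_t(\hat a))\big)$ for $a\ne\hat a$.
\State Give the remaining probability to $\hat a$, and play $a_t\sim p_t$.
\For{each $s$ with $s+d_s=t$, in increasing order}
\State Set $y_s$ to $\Orc(H_0,z_s)$ clipped to $[0,1]$, and then append $(z_s,L_s)$ to $H_0$.
\State Let $j(s)$ be the smallest $j$ with $|g_j(z_s)-y_s|>\tau_j$, or $\infty$ if there is none.
\State If $j(s)<\infty$, call \textsc{Correct}$(z_s,y_s)$ at level $j(s)$ with probability $q_{j(s)}$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:real} and~\ref{ass:oracle}, for every delay envelope $\psi$, Algorithm~\ref{alg:main} satisfies
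\begin{equation}\label{eq:master}
\E[\Reg]=O\Big(\sqrt{KTR(T)}+\max_{j\le J}\frac{\tau_j\psi(m_j)}{w_j}\Big).
\end{equation}
All implied constants are absolute. In particular:

(1) With weights $w_j\propto\tau_j\psi(m_j)$ that sum to $1$ (or any weights if $\psi\equiv0$),
\[
\E[\Reg]=O\big(\sqrt{KTR(T)}+\Gamma_R(\psi)\big).
\]

(2) With the default weights $w_j=\frac1{2j(j+1)}+\frac1{2J}$, which use no information about the delays,
\[
\E[\Reg]=O\Big(\sqrt{KTR(T)}+\sup_{0<\eps\le1}\min\{\log^2(e/\eps),\log T\}\cdot\eps\,\psi(m_R(\eps))\Big).
\]
The supremum is at most $\Gamma_R(\psi)\log T$. These weights also give $\E[\Reg]=O(\sqrt{(KT+D)R(T)})$.
\end{theorem}

\noindent\textbf{Why stability is not needed.}
Theorem 4.3 of \cite{LECM25} exhibits an unstable oracle under which a delay of one round forces linear regret. That oracle is accurate along one fixed sequence of contexts. Assumption~\ref{ass:oracle} covers all sequences, including those built by \textsc{Test}, so the two results are consistent.

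\medskip\noindent\textbf{Computational efficiency.}
Evaluating all levels at one point takes $O(\sum_j\tau_j^{-2})=O(T/R(T))$ oracle calls. The algorithm thus makes $O(KT/R(T))$ calls to choose an action and $O(T/R(T))$ calls per arriving loss. It has no other access to $\F$.

\subsection{Analysis}\label{sec:analysis}

For the analysis we keep running the inner loop after round $T$, until every loss has been processed. Let $\delta_s=y_s-f_\star(z_s)$. Let $N_j$ be the number of $s$ with $j(s)=j$, and let $U_j\le N_j$ be the number of corrections at level $j$. Write $N_{\le j}$ and $U_{\le j}$ for the sums over levels $1,\dots,j$. Finally, define
\begin{gather*}
u_j=\frac1{R(T)}\,\E\sum_{s:\,j(s)=j}\delta_s^2,\qquad V_j=|\{s:|\delta_s|>\tau_j\}|,\\
e_t(a)=|h_t(a)-f_\star(x_t,a)|,\qquad P_{t,j}=\sum_ap_t(a)\,\ind{e_t(a)>3\tau_j}.
\end{gather*}
We use three lemmas, all proved in Appendix~\ref{app:main}. The first splits the regret of a round by scale. Scale $j$ contributes $O(\tau_j)$ at most, however inaccurate the estimate is.

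\begin{lemma}[Regret decomposition]\label{lem:decomp}
In every round,
\[
\sum_ap_t(a)f_\star(x_t,a)-\min_af_\star(x_t,a)\le\frac{2K}\gamma+6\tau_J+18\sum_{j=1}^J\tau_j\min\{1,\gamma\tau_jP_{t,j}\}.
\]
\end{lemma}

The second shows that corrections are rare, and that the disagreements we ignore are affordable.

\begin{lemma}[Disagreements and corrections]\label{lem:counts}
We have $\E\sum_s\delta_s^2\le R(T)$, and hence $\sum_ju_j\le1$. Moreover,
\[
\E U_j\le2^{13}m_j\Big(1+\frac{u_j}{w_j}\Big)\quad\text{for every }j,\qquad\text{and}\qquad\sum_{j=1}^J\tau_j^2\,\E N_j\le2^{20}R(T).
\]
\end{lemma}

The third is the only place where the lengths of the delays matter. At scale $j$, only corrections at levels $1,\dots,j$ cause a delay cost.

\begin{lemma}[Cost of one scale]\label{lem:scale}
For every $j\le J$,
\[
\E\sum_{t=1}^T\tau_j\min\{1,\gamma\tau_jP_{t,j}\}\le4\tau_j\,\psi(\E U_{\le j})+2\gamma\tau_j^2\,\E[2N_{\le j}+V_j].
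\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing geometric series gives $\sum_j\tau_j^2N_{\le j}\le\frac43\sum_j\tau_j^2N_j$ and $\sum_j\tau_j^2V_j\le\frac43\sum_s\delta_s^2$. The three lemmas therefore yield
\[
\E[\Reg]\le\frac{2KT}\gamma+6\tau_JT+O(\gamma R(T))+72\sum_j\tau_j\psi(\E U_{\le j}).
\]
Since $\tau_J<128\sqrt{R(T)/T}$, the first three terms are $O(\sqrt{KTR(T)})$. Being concave and nonnegative, $\psi$ is subadditive and satisfies $\psi(cm)\le c\psi(m)$ for $c\ge1$. Hence
\[
\sum_j\tau_j\psi(\E U_{\le j})\le2\sum_j\tau_j\psi(\E U_j)\le2^{14}\sum_j\frac{\tau_j\psi(m_j)}{w_j}(w_j+u_j)\le2^{15}\max_j\frac{\tau_j\psi(m_j)}{w_j},
\]
which proves \eqref{eq:master}.

In case (1) the maximum equals $\sum_j\tau_j\psi(m_j)$. This is at most $64\Gamma_R(\psi)$, because $m_R\ge m_j$ on $[\tau_j/64,\tau_j/32]$.

In case (2), use $1/w_j\le\min\{2j(j+1),2J\}$ and $J\le\log_2T$, and take $\eps=\tau_j/32$. Monotonicity gives $\eps\psi(m_R(\eps))\le\Gamma_R(\psi)$. For the last claim, \eqref{eq:mj} below states that $m_j\le64R(T)/\tau_j$. So $\tau_j\psi_D(m_j)/w_j\le32j(j+1)2^{-j/2}\sqrt{DR(T)}=O(\sqrt{DR(T)})$.
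\end{proof}

\subsection{Regret bounds for concrete oracles}\label{sec:examples}

\begin{corollary}\label{cor:power}
Let $R(n)=An^\alpha$ with $A\ge1$ and $0<\alpha<1$. Put $p=\min\{2\alpha,1\}/(1-\alpha)$ for a wide oracle and $p=(1+\alpha)/(1-\alpha)$ for a narrow one. For $1\le d\le T$ and $1\le D\le T^2$, up to constants depending on $A$ and $\alpha$,
\[
\Gamma_R(\psi_d)\asymp\begin{cases}d&p<1,\\ d\log(eT/d)&p=1,\\ T(d/T)^{1/p}&p>1,\end{cases}
\qquad
\Gamma_R(\psi_D)\asymp\begin{cases}\sqrt D&p<2,\\ \sqrt D\log(eT^2/D)&p=2,\\ T(D/T^2)^{1/p}&p>2.\end{cases}
\]
The delay terms in the first line are attained with the default weights.
\end{corollary}

\begin{proof}
The wide condition in \eqref{eq:m} reads $m^{1-\alpha}\ge Ak^{2\alpha}/\min\{1,\eps k\}$. Up to a constant, the right side is minimized at $k=\lceil1/\eps\rceil$ if $\alpha\le1/2$, and at $k=1$ otherwise. The narrow condition reads $m^{1-\alpha}\ge A\eps^{-1-\alpha}$. In both cases $m_R(\eps)\asymp\eps^{-p}$, and integration gives the formulas. When $p<1$ for $\psi_d$, or $p<2$ for $\psi_D$, a positive power of $\eps$ absorbs the factor $\log^2(e/\eps)$ in Theorem~\ref{thm:main}(2).
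\end{proof}

The following oracles work for any bounded label range, so they are wide. Their predictions can be clipped to $\Y$, and the doubling trick turns a fixed-horizon polynomial bound into one that holds at every length.

\medskip\noindent\textbf{Kernel classes.}
Suppose the functions in $\F$ have the form $\langle\theta,\phi(z)\rangle$ in a Hilbert space, with $\|\theta\|,\|\phi(z)\|\le1$. Online gradient descent has $R(n)=O(\sqrt n)$ \cite{Haz16}, so
\[
\E[\Reg]=O\big(\sqrt K\,T^{3/4}+\sqrt{dT}\big).
\]
For comparison, a step size $\eta$ gives $R(T)=O(1/\eta+\eta T)$ and $\beta=O(\eta^2T)$. With constant $K$, constant delay $d$ and the best $\eta$, the bound \eqref{eq:old} is then $O(T^{3/4}+d^{1/3}T^{2/3})$.

\medskip\noindent\textbf{Nonparametric classes.}
If $\F$ has sup-norm metric entropy $O(\eps^{-p})$ with $0<p<2$, the chaining forecaster has $R(n)=O(n^{p/(p+2)})$ \cite{GG15}, and Corollary~\ref{cor:power} applies with the same $p$. For Lipschitz losses on $\X=[0,1]$ and constant $K$, the regret is $O(T^{2/3}+\min\{d\log(eT/d),\sqrt D\})$.

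\medskip\noindent\textbf{Linear and finite classes.}
If the Hilbert space above has dimension $r$, the Vovk--Azoury--Warmuth forecaster has $R(n)=O(r\log(e+n/r))$ \cite{CL06}. Taking $k=\lceil1/\eps\rceil$ gives $m_R(\eps)=O(r\log(e/\eps))$, so the delay term is $O(\min\{dr,\sqrt{Dr}\})$, without a factor $\log T$. For $2\le|\F|<\infty$, exponential weights has the constant profile $R=8\ln|\F|$ \cite{CL06}. Then $m_R\le\lceil R\rceil$, and the delay term is $O(\min\{d\log|\F|,\sqrt{D\log|\F|}\})$, in place of $O(\sqrt{dD\log|\F|})$ in \cite{LECM25}. The default weights suffice in both cases.

\medskip\noindent\textbf{Lower bound.}
Call a finite class \emph{$R$-admissible} if it has an oracle with label range $\Y$ and profile $528R$. Multiplying the profile by a constant changes $\Gamma_R(\psi)$ by at most a constant factor (Lemma~\ref{lem:rescale}).

\begin{theorem}\label{thm:lower}
Fix $K\ge2$, $T$, $\Y$ and a profile $R$. In each case below there is an $R$-admissible class on which every algorithm has at least the stated expected regret for some $f_\star$. This holds even if the algorithm knows the class, the contexts and the delays in advance.

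(1) For every sequence $d_1\ge\dots\ge d_T$: $\Omega\big(\sup_\eps\eps\,\psi_\star(m_R(\eps))\big)$.

(2) For every $1\le D\le T^2$ and some FIFO sequence of total delay at most $D$: $\Omega\big(\sup_\eps\eps\,\psi_D(m_R(\eps))\big)$.

(3) For $\Y=[-1,2]$ and every constant delay $1\le d\le T$: $\Omega(\Gamma_R(\psi_d))$.

(4) For any delay sequence, if $R(n)/\sqrt n$ is nonincreasing and $R(T)\le T$: $\Omega(\sqrt{TR(T)})$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. A constant delay has $\psi_\star=\psi_d$, so every rate in Corollary~\ref{cor:power} is optimal, except possibly for the logarithm at $p=2$. In particular, the gap between narrow and wide oracles is real. For a wide oracle, constant $K$, a constant delay and a profile as in (4), the entire bound $\sqrt{TR(T)}+\Gamma_R(\psi_d)$ is optimal.

For finite classes, part (2) agrees with the $\Omega(\sqrt{D\log|\F|})$ bound stated in \cite{LECM25}, read as a statement about the worst delay sequence of total $D$. Their reduction repeats one loss realization throughout a block. With independent losses, as here, a constant delay can be much cheaper.

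\section{Conclusions and Discussion}

The price of delay depends on how much an oracle can learn at each scale, and this can be read from its regret profile. Correcting a separate learner at each scale attains that price without any assumption on stability or arrival order.

Several questions remain. Our lower bounds concern the worst class with a given profile, and a particular class may be easier. We keep the leading term of SquareCB, and we prove it optimal only in the range of Theorem~\ref{thm:lower}(4) with constant $K$. Without a known envelope we may lose a factor $\log T$ in the delay term. Finally, we do not know whether the same rates can be reached with $O(K)$ oracle calls per round, or efficiently with oracles whose guarantee holds only for unbiased labels.

\appendix

\section{Proofs for Section~\ref{sec:single}}\label{app:single}

Write $\eps=\tau/32$ and $m=m_R(\eps)$. For a test, write $\mu=(v^-+v^+)/2$ and $\Delta=(v^+-v^-)/2\in(\tau/2,1/2]$. We abbreviate $\rho=\rho_{H,B}$ and set $\sgn(0)=1$.

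\begin{proof}[Proof of Lemma~\ref{lem:test} for a wide oracle]
\emph{Parameters.} Let $k$ be a witness for $m$ in \eqref{eq:m}. Since $1/\eps$ is an integer and $R$ is nondecreasing, we may take $k\le1/\eps$. As $R(n)/n$ is nonincreasing, $R(n)\le\eps n/k$ for all $n\ge k^2m$. Put
\[
\kappa=\lceil k/128\rceil,\qquad G=\tau\kappa/4,\qquad n_0=2\kappa^2.
\]
If $U\ge2^{13}m$, then $n_0U\ge k^2m$. Using $\kappa\le k$, we get $R(n_0U)\le2\eps\kappa U=GU/4$, which is \eqref{eq:budget}.

We have $\tau\kappa\le1/2$, since either $\kappa=1$ or $\kappa\le k/64\le1/(2\tau)$. Let $b=\lceil\tau\kappa/(2\Delta)\rceil$. Then
\begin{equation}\label{eq:b}
b\le\kappa\qquad\text{and}\qquad2G\le b\Delta\le1/2,
\end{equation}
where the last inequality holds because either $b=1$ or $b\le\tau\kappa/\Delta$.

\emph{The test.} Let $c=\Delta/b$ and $S_0=0$. At step $i$, obtain the prediction $\hat y_i$ at $z$ and set
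\[
r_i=\hat y_i-\mu,\qquad s_i=\sgn(cS_{i-1}-r_i),\qquad y_i=\mu+s_i\in[-1,2],\qquad S_i=S_{i-1}+s_i.
\]
Stop at the first $n$ with $|S_n|=b$ or $n=2b^2$, and return $v=\mu+\Delta\sgn(S_n)$. The block has length $n\le n_0$.

\emph{Its regret.} Expanding the squares gives
\begin{equation}\label{eq:rho}
\rho(u)=\sum_{i\le n}(r_i^2-2r_is_i)+2(u-\mu)S_n-n(u-\mu)^2.
\end{equation}
By the choice of $s_i$, we have $-2r_is_i\ge-2cs_iS_{i-1}=c(1+S_{i-1}^2-S_i^2)$. So the sum in \eqref{eq:rho} is at least $c(n-S_n^2)$. Since $\Delta^2\le c/2$ by \eqref{eq:b}, and $c|S_n|\le\Delta$,
\[
\rho(v)\ge n(c-\Delta^2)+|S_n|(2\Delta-c|S_n|)\ge\frac{n\Delta}{2b}+\Delta|S_n|\ge b\Delta.
\]
The last step holds under either stopping condition. Next, \eqref{eq:rho} gives
\[
\rho(u)=\rho(v)+2(u-v)\big(S_n-n(v-\mu)\big)-n(u-v)^2.
\]
Both $|S_n|$ and $n\Delta$ lie in $[0,b]$, so $|S_n-n(v-\mu)|=\big||S_n|-n\Delta\big|\le b$. Also $n\le b/\Delta$ and $2|u-v|\le\Delta/2+2(u-v)^2/\Delta$. Therefore
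\[
\rho(u)\ge\frac{b\Delta}2-\frac{3b}\Delta(u-v)^2\ge G-\frac{6\kappa}\tau(u-v)^2=G\big(1-24(u-v)^2/\tau^2\big),
\]
which implies \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test} for a narrow oracle]
\emph{Parameters.} Put $G=\tau/32$ and $n_0=2/\tau$. By \eqref{eq:m}, $R(n)\le\eps^2n$ for all $n\ge m/\eps$. If $U\ge16m$, then $n_0U\ge m/\eps$, so $R(n_0U)\le\tau U/512\le GU/4$.

\emph{The test.} We may assume $\mu\le1/2$, by reflecting labels, predictions and endpoints through $y\mapsto1-y$ if necessary. Let $n=\lceil1/(16\Delta)\rceil$, so that $n\le1/\Delta\le n_0$. Repeat the following at most $n$ times. If the prediction at $z$ exceeds $\mu$, append the label $v^-$. Otherwise append the label $1$, stop, and return $v^+$. If all $n$ predictions exceed $\mu$, return $v^-$.

\emph{Its regret.} Let $\xi=u-v$. If $v=v^-$, then $\rho(u)\ge n(\Delta^2-\xi^2)\ge\Delta/16-\xi^2/\Delta$.

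If $v=v^+$, the last label is preceded by $i\le n-1<1/(16\Delta)$ labels $v^-$. Each of these contributes at least $\Delta^2-(2\Delta+\xi)^2$ to $\rho(u)$. The last label contributes at least
\[
(1-\mu)^2-(1-v^+-\xi)^2=\Delta\big(2(1-\mu)-\Delta\big)+2(1-v^+)\xi-\xi^2\ge\Delta/2+2(1-v^+)\xi-\xi^2.
\]
Since $|2(1-v^+)-4i\Delta|\le2$ and $2|\xi|\le\Delta/8+8\xi^2/\Delta$, the total satisfies
\[
\rho(u)\ge\frac\Delta2-3i\Delta^2-2|\xi|-n\xi^2\ge\frac\Delta8-\frac{9\xi^2}\Delta.
\]
In both cases $\rho(u)\ge\Delta/16-9\xi^2/\Delta\ge\tau/32-18\xi^2/\tau$, which is \eqref{eq:gain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The loop in \textsc{Evaluate} ends with an interval of length $\tau$ centered at $g(z)$. Every multiple of $\tau/32$ in $[0,1]$ outside this interval has received a block. In \textsc{Correct} we have $|v-y|\le\tau/64$, so $|v-g(z)|>\tau/2$ and $B_v$ exists.

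Fix $f\in\F$. At correction $i$ we have $(f(z_i)-v)^2\le2(y_i-f(z_i))^2+\tau^2/2048$. By \eqref{eq:gain}, the appended block adds at least $G\big(1/2-1152(y_i-f(z_i))^2/\tau^2\big)$ to the oracle's regret against $f$. The final history has at most $n_0U$ examples. If $U\ge2^{13}m$, then Assumption~\ref{ass:oracle} and \eqref{eq:budget} give
\[
G\Big(\frac U2-\frac{1152}{\tau^2}\sum_i(y_i-f(z_i))^2\Big)\le R(n_0U)\le\frac{GU}4.
\]
So either $U<2^{13}m$ or $U\le4608\,\tau^{-2}\sum_i(y_i-f(z_i))^2$.

One evaluation runs one test for each half-width $\Delta=i\tau/64$ with $32<i\le32/\tau$. A wide test makes at most $2b^2\le1/(2\Delta^2)$ calls, and a narrow test makes at most $1/\Delta$. In both cases the sum is $O(\tau^{-2})$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:decomp}}

Drop the index $t$, write $f(a)=f_\star(x_t,a)$, and let $a_\star$ minimize $f$. The left side of the lemma equals
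\[
r:=\sum_ap(a)\big(h(a)-h(\hat a)\big)+\sum_ap(a)\big(f(a)-h(a)\big)+\big(h(a_\star)-f(a_\star)\big)-\big(h(a_\star)-h(\hat a)\big).
\]
We follow the calculation of \cite{FR20}, with truncated errors. Fix $\theta\ge0$ and let $\bar e(a)=\max\{e(a)-\theta,0\}$. The first term is at most $(K-1)/\gamma$. By the AM-GM inequality, the second is at most $\theta+\frac1\gamma+\frac\gamma4\sum_ap(a)\bar e(a)^2$, and the third is at most $\theta+\frac1{\gamma p(a_\star)}+\frac\gamma4p(a_\star)\bar e(a_\star)^2$. We have $1/p(a)\le K+\gamma(h(a)-h(\hat a))$ for all $a$, including $\hat a$, because $p(\hat a)\ge1/K$. Thus
\[
r\le\frac{2K}\gamma+2\theta+\frac\gamma2\sum_ap(a)\bar e(a)^2.
\]

Since $e\le1<3\tau_1$, we have $P_1=0$. Let $i\in\{1,\dots,J\}$ be the largest index such that $\gamma\tau_jP_j\le1$ for all $j\le i$, and take $\theta=3\tau_i$. If $\bar e(a)>0$, the smallest $j$ with $e(a)>3\tau_j$ satisfies $2\le j\le i$ and $e(a)\le6\tau_j$. So $\bar e(a)^2\le36\sum_{j\le i}\tau_j^2\,\ind{e(a)>3\tau_j}$, and
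\[
r\le\frac{2K}\gamma+6\tau_i+18\sum_{j\le i}\tau_j\min\{1,\gamma\tau_jP_j\}.
\]
If $i=J$, this is the claim. Otherwise $6\tau_i=12\tau_{i+1}\min\{1,\gamma\tau_{i+1}P_{i+1}\}$, and the claim follows again.\qed

\subsection{Proof of Lemma~\ref{lem:counts}}

No choice of the learner or the adversary depends on $L_s$ before it is appended to $H_0$. We may therefore draw $L_s$ at that moment. Let $\hat y_s$ be the unclipped prediction made just before. Conditionally on everything so far, $(\hat y_s-L_s)^2-(f_\star(z_s)-L_s)^2$ has mean $(\hat y_s-f_\star(z_s))^2\ge\delta_s^2$. Assumption~\ref{ass:oracle}, applied to the final history $H_0$, now gives $\E\sum_s\delta_s^2\le R(T)$.

Next we show that
\begin{equation}\label{eq:mj}
m_j\le64R(T)/\tau_j\qquad\text{for all }j\le J.
\end{equation}
Let $\eps=\tau_j/32$. By the choice of $J$, we have $2R(T)/\eps^2\le T$. For a narrow oracle, $m=\lceil R(T)/\eps\rceil$ has $m/\eps\le T$, so $R(m/\eps)\le R(T)\le\eps m$. For a wide oracle, $m=\lceil R(T)\rceil$ and $k=1/\eps$ have $k^2m\le T$, so $R(k^2m)\le m$. In both cases $m_j\le2R(T)/\eps$, which is \eqref{eq:mj}.

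The coin that decides on a correction is tossed after $j(s)$ and $\delta_s$ are determined. So $\E U_j=q_j\E N_j$, and the sum of $\delta_s^2$ over the corrections at level $j$ has expectation $q_ju_jR(T)$. Theorem~\ref{thm:single} with $f=f_\star$ holds on every sample path, and therefore
\[
q_j\E N_j=\E U_j\le2^{13}\big(m_j+q_ju_jR(T)/\tau_j^2\big).
\]
Substituting $q_j\le\tau_j^2m_j/(w_jR(T))$ gives the bound on $\E U_j$. We also have $\tau_j^2m_j/q_j\le\tau_j^2m_j+w_jR(T)$. Multiplying the display by $\tau_j^2/q_j$, summing, and using \eqref{eq:mj} gives
\[
\sum_j\tau_j^2\,\E N_j\le2^{13}R(T)\sum_j(64\tau_j+w_j+u_j)\le66\cdot2^{13}R(T)\le2^{20}R(T),
\]
as claimed.\qed

\subsection{Proof of Lemma~\ref{lem:scale}}

Whether a correction occurs while the loss of round $t$ is pending can depend on $a_t$. So we cannot condition on the set of affected rounds. The next lemma allows that set to be chosen in hindsight.

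\begin{lemma}\label{lem:window}
Let $X_1,\dots,X_T\in[0,1]$ be adapted to a filtration $(\mathcal G_t)$, with $\E[X_t\mid\mathcal G_{t-1}]\le\pi$ for a constant $\pi>0$. Let $\lambda\ge0$ be an integer. Let $W$ be a union of at most $S$ intervals of $\lambda+1$ consecutive integers, where $W$ and $S$ are random and may depend on the whole process. Then
\[
\E\sum_tX_t\le2\,\E\sum_{t\notin W}X_t+2(1+2\pi\lambda)\,\E S.
\]
\end{lemma}

\begin{proof}
Set $X_t=0$ for $t>T$. Call $t$ \emph{light} if $X_{t+1}+\dots+X_{t+\lambda}\le2\pi\lambda$. By Markov's inequality, $t$ is light with probability at least $1/2$ given $\mathcal G_t$. Since $X_t$ is $\mathcal G_t$-measurable, $\E\sum_tX_t\le2\,\E\sum_{t\text{ light}}X_t$. In an interval of $\lambda+1$ integers, the first light index contributes at most $1$, and all later indices together contribute at most $2\pi\lambda$. So on every sample path, $\sum_{t\text{ light}}X_t\le\sum_{t\notin W}X_t+(1+2\pi\lambda)S$.
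\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Fix $j$ and an integer $\lambda\in\{0,\dots,T\}$. Let $\mathcal G_t$ be the history up to and including $a_t$, and define
\[
X_t=\frac{\ind{d_t\le\lambda}\,\ind{e_t(a_t)>3\tau_j}}{\max\{1,\gamma\tau_jP_{t,j}\}},\qquad\pi=\frac1{\gamma\tau_j}.
\]
The quantities $d_t$, $e_t$ and $p_t$ are fixed before $a_t$ is drawn. Given the history at that moment, $X_t$ has mean $\pi\,\ind{d_t\le\lambda}\min\{1,\gamma\tau_jP_{t,j}\}\le\pi$. Hence
\begin{equation}\label{eq:thin}
\E\sum_t\tau_j\min\{1,\gamma\tau_jP_{t,j}\}\le\tau_j\,\E|\{t:d_t>\lambda\}|+\gamma\tau_j^2\,\E\sum_tX_t.
\end{equation}

Let $W$ be the set of $t$ such that one of the levels $1,\dots,j$ is corrected at the end of one of the rounds $t,\dots,t+\lambda$. It is a union of at most $U_{\le j}$ intervals of $\lambda+1$ integers.

Suppose that $t\notin W$ and $X_t>0$. Then $d_t\le\lambda$, so $g_1,\dots,g_j$ are the same when $L_t$ is processed as when $a_t$ was chosen. If $j(t)>j$, then $y_t\in I_j(z_t)$. This interval is then nonempty, so it also contains $h_t(a_t)$, and $|h_t(a_t)-y_t|\le2\tau_j$. As $e_t(a_t)>3\tau_j$, we get $|\delta_t|>\tau_j$. So every such $t$ has $j(t)\le j$ or $|\delta_t|>\tau_j$, and $\sum_{t\notin W}X_t\le N_{\le j}+V_j$.

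By Lemma~\ref{lem:window} and $U_{\le j}\le N_{\le j}$, the right side of \eqref{eq:thin} is at most
\[
\tau_j\,\E|\{t:d_t>\lambda\}|+4\tau_j\lambda\,\E U_{\le j}+2\gamma\tau_j^2\,\E[2N_{\le j}+V_j].
\]
The algorithm does not use $\lambda$, so we may minimize over $\lambda$ and apply \eqref{eq:env}.
\end{proof}

\section{Lower Bounds}\label{app:lower}

We first check that a constant factor in the profile is harmless.

\begin{lemma}\label{lem:rescale}
For an integer $c\ge4$ and $\eps\le1/c$, we have $m_{cR}(c\eps)\le c^2m_R(\eps)$. Consequently, replacing $R$ by $cR$ multiplies $\Gamma_R(\psi)$ and $\sup_\eps\eps\psi(m_R(\eps))$ by at most $c^3$.
\end{lemma}

\begin{proof}
Let $m=m_R(\eps)$. In the narrow case $cR(cm/(c\eps))\le c\eps m$, so $m_{cR}(c\eps)\le cm$. In the wide case let $k$ be a witness, and put $k'=\lceil k/c\rceil\le k$ and $m'=c^2m$. Then $k'^2m'\ge k^2m$, so
\[
cR(k'^2m')/m'\le c(k'/k)^2\min\{1,\eps k\}\le c\eps k'.
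\]
If $k'=1$, the right side is at most $1$. Otherwise $k'\le2k/c$, and the middle expression is at most $4/c\le1$. So $k'$ witnesses $m'$. The last claim follows by a change of variable and $\psi(c^2m)\le c^2\psi(m)$.
\end{proof}

\subsection{Hard classes and their oracles}

Let $\eps\in\{1/2,1/4,\dots\}$. An \emph{$(\eps,m)$-cube with center $\nu$} has $m$ contexts and one function for each $\sigma\in\{\pm1\}^m$, given by
\[
f_\sigma(x,1)=\nu+\sigma_x\eps/2,\qquad f_\sigma(x,a)=\nu\quad\text{for }a\ge2.
\]
We add a dummy context on which all actions have mean $\nu$, and present it in rounds that are not otherwise used. Losses are Bernoulli. The oracles below predict $\nu$ at points where all functions equal $\nu$. Such examples add no regret, and we ignore them.

\begin{lemma}\label{lem:widecube}
The cube with center $1/2$ has a wide oracle, with predictions in $[0,1]$, whose regret on $n$ examples is at most $12\phi_{\eps,m}(n)$, where $\phi_{\eps,m}(n)=\min\{m,\eps n,\eps\sqrt{mn}\}$. If $m\le m_R(\eps)$ in the wide sense, then $\phi_{\eps,m}(n)\le4R(n)$ for all $n\in\N$.
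\end{lemma}

\begin{proof}
We use two standard facts. Online gradient descent with decreasing steps, on a convex set of diameter $\eps$ with convex $4$-Lipschitz losses, has regret at most $6\eps\sqrt n$ for every $n$ \cite[Theorem 3.1]{Haz16}. Exponential weights over two experts with $\frac18$-exp-concave losses has regret at most $8\ln2<6$ \cite[Theorem 3.2]{CL06}. The square loss has both properties for predictions in $[0,1]$ and labels in $[-1,2]$.

For each context $x$, run the first algorithm on $[(1-\eps)/2,(1+\eps)/2]$ for the first $\eps^{-2}$ visits to $(x,1)$. Afterwards run the second on the two endpoints. The regret after $n_x$ visits is at most $12\min\{1,\eps\sqrt{n_x}\}$. Since $\sum_x\sqrt{n_x}\le\min\{n,\sqrt{mn}\}$, the first claim follows.

Suppose $m<m_R(\eps)$. Then $R(k^2m')>m'\min\{1,\eps k\}$ for all $m'\le m$ and all $k$. For $n\le m$, take $m'=n$ and $k=1$. For $n>m$, take $m'=m$ and $k=\lfloor\sqrt{n/m}\rfloor\ge\frac12\sqrt{n/m}$. In both cases $\phi_{\eps,m}(n)\le2R(n)$. For $m=m_R(\eps)$, use $\phi_{\eps,m}\le2\phi_{\eps,m-1}$ if $m\ge2$, and $\phi_{\eps,1}\le1\le R$ if $m=1$.
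\end{proof}

\begin{lemma}\label{lem:narrowcube}
If $m\le m_R(\eps)$ in the narrow sense, the cube with center $\eps/2$ has a narrow oracle with regret at most $8R(n)$.
\end{lemma}

\begin{proof}
Consider first a single point whose value is $0$ or $\eps$. For a label $y\in[0,1]$ let $\xi=2y-\eps\in[-\eps,2]$, and let $Q$ be the sum of the earlier values of $\xi$. Put $\Phi(Q)=4\ln(1+e^{Q/4})$ and $\theta=\Phi'(Q)\in(0,1)$. Predict $\eps q$, where
\[
q=\theta+(2-\eps)\theta(1-\theta)/4.
\]
Then $q\ge\theta$ and $1-q\ge(1-\theta)/2$. We have $\Phi(Q+\xi)-\Phi(Q)=4\ln\E e^{\xi Y/4}$ for $Y\sim\mathrm{Bernoulli}(\theta)$. Center $Y$, and use $e^x\le1+x+x^2$ for $|x|\le1$ together with $\xi^2\le(2-\eps)\xi+2\eps$. This gives
\[
\Phi(Q+\xi)-\Phi(Q)\le\theta\xi+\tfrac14\theta(1-\theta)\xi^2\le q\xi+\tfrac\eps2\theta(1-\theta)\le q\xi+\eps q(1-q).
\]
Now $(\eps q-y)^2-y^2=-\eps\big(q\xi+\eps q(1-q)\big)$ and $(\eps-y)^2-y^2=-\eps\xi$. So, with $Q$ the final sum, the regret against the better of $0$ and $\eps$ is at most $\eps\big(\max\{0,Q\}-\Phi(Q)+\Phi(0)\big)\le\eps\Phi(0)\le3\eps$.

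For the cube, predict $\eps$ on the first $m/\eps$ examples, which costs at most $\eps^2$ each. Then start the rule above separately for each context. The regret is at most $4\min\{\eps^2n,\eps m\}$. If $m<m_R(\eps)$, then $R(m/\eps)>\eps m$, and the two monotonicity properties of a profile give $R(n)\ge\min\{\eps^2n,\eps m\}$. The case $m=m_R(\eps)$ costs at most another factor $2$, as in Lemma~\ref{lem:widecube}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We draw $\sigma$ uniformly and bound the average regret. A \emph{blind block} is a run of consecutive rounds with one context that has not appeared before, such that none of its losses arrives before its last action is played. The actions in such a block are independent of the sign of its context. So each of its rounds has expected regret $\eps/4$.

In parts (1) and (2) we fix $\eps\in\{1/2,1/4,\dots\}$, which loses at most a factor $2$ in the supremum. We use the $(\eps,m)$-cube with $m=m_R(\eps)$, which is admissible by Lemma~\ref{lem:widecube} or Lemma~\ref{lem:narrowcube}.

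\medskip\noindent\textbf{Part (1).}
Let $\lambda\ge0$ be the smallest integer with $|\{t:d_t>\lambda\}|\le\lambda m$. Then $\psi_\star(m)\le2\lambda m$, so we may assume $\lambda\ge1$. By minimality, $n=|\{t:d_t\ge\lambda\}|$ exceeds $(\lambda-1)m$, and so $\psi_\star(m)\le(\lambda-1)m+n\le2n$. The first $\min\{n,\lambda m\}$ rounds all have delay at least $\lambda$. Split them into at most $m$ blind blocks of length at most $\lambda$. The regret is at least $\eps\psi_\star(m)/8$.

\medskip\noindent\textbf{Part (2).}
Let $\lambda=\lfloor\sqrt{D/m}\rfloor$. Use $m$ blocks of $\lambda+1$ rounds, truncated at round $T$, with delays $\lambda,\lambda-1,\dots,0$ inside each block. Any remaining rounds have delay $0$. The sequence is FIFO, and its total delay is at most $m\lambda^2\le D$. The blocks are blind, so the regret is at least $\frac\eps4\min\{T,\sqrt{Dm}\}$.

\medskip\noindent\textbf{Part (3).}
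To obtain the integral we combine cubes at several scales. Let $B=\lfloor T/d\rfloor$. For $j\ge1$ put
\[
\eps_j=2^{-j},\qquad k_j=\min\{B,m_R(\eps_j)\},\qquad c_j=\eps_jk_j.
\]
Since $T\le2dB$ and $m_R$ is nonincreasing, $\Gamma_R(\psi_d)\le2d\sum_jc_j$.

Call $j$ a \emph{peak} if $c_j\ge2^{-|i-j|/2}c_i$ for all $i\ge1$, and let $\mathcal P$ be the set of peaks. For each $i$, the expression $2^{-|i-j|/2}c_j$ has a maximizer $j$, and this $j$ is a peak by the triangle inequality. So $c_i\le\sum_{j\in\mathcal P}2^{-|i-j|/2}c_j$, and summing over $i$ gives $\sum_ic_i\le6\sum_{j\in\mathcal P}c_j$. Any two peaks $i<j$ satisfy
\begin{equation}\label{eq:peaks}
2^{(j-i)/2}\le k_j/k_i\le2^{3(j-i)/2}.
\end{equation}
Since $1\le k_j\le B$, it follows that $\mathcal P$ is finite and $\sum_{j\in\mathcal P}k_j\le4B$.

Let $\F$ be the product of the $(\eps_j,k_j)$-cubes with center $1/2$, over $j\in\mathcal P$, on disjoint sets of contexts. Running their oracles separately gives regret at most $12\sum_{j\in\mathcal P}\min\{k_j,b_j\}$ on $n$ examples, where $b_j=\eps_j\min\{n,\sqrt{k_jn}\}$. Each summand is at most $4R(n)$ by Lemma~\ref{lem:widecube}. By \eqref{eq:peaks}, the summands with $k_j\le b_j$ add up to at most $4$ times the largest of them. Also by \eqref{eq:peaks}, $b_j/b_i\le2^{-(j-i)/4}$ for peaks $i<j$, so the other summands add up to at most $7$ times the largest of them. The regret is thus at most $12\cdot11\cdot4R(n)=528R(n)$, and $\F$ is admissible.

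Take the $B$ contexts with the largest $\eps_j$, or all contexts if there are fewer, and present each in a blind block of $d$ rounds. There are at most $4B$ contexts, so the chosen ones account for at least a quarter of $\sum_{j\in\mathcal P}c_j$. The regret is at least
\[
\frac d{16}\sum_{j\in\mathcal P}c_j\ge\frac d{96}\sum_jc_j\ge\frac{\Gamma_R(\psi_d)}{192}.
\]

\medskip\noindent\textbf{Part (4).}
This is the usual testing argument. Let $m=\lfloor R(T)\rfloor$, and let $\eps$ be the power of two with $\frac18\sqrt{m/T}<\eps\le\frac14\sqrt{m/T}$. Then $\phi_{\eps,m}(n)\le m\min\{1,\sqrt{n/T}\}\le R(n)$. So by Lemma~\ref{lem:widecube}, the cube with center $1/2$ is admissible for both label ranges.

Present each context $\lfloor T/m\rfloor$ times, which uses at least $T/2$ rounds. Consider two sign vectors that differ only at $x$. By the chain rule, the KL divergence between the two laws of the interaction is at most
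\[
\frac Tm\,\eps\ln\frac{1+\eps}{1-\eps}\le\frac{4\eps^2T}m\le\frac14.
\]
By Pinsker's inequality their total variation distance is below $1/2$. Averaged over the two signs, each round with context $x$ therefore has a suboptimal action with probability at least $1/4$. Such an action costs $\eps/2$, so the regret is at least $\eps T/16=\Omega(\sqrt{TR(T)})$.\qed

\end{document}
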